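\documentclass[11pt, a4paper]{article}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\Et}{\widetilde{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EM}{\hat{M}_{\rm EM}}
\newcommand{\MB}{\hat{M}_{\rm B}}
\newcommand{\F}{{\rm F}}

\begin{document}

\title{Risk at the origin of estimators dominating\\ the Efron--Morris estimator under the matrix quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Efron--Morris estimator of an $n \times p$ normal mean matrix has Frobenius risk $p(p+1)$ at the origin.
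We show that, when $p/n \to \gamma \in (0,1)$, the smallest value of this risk among all estimators that dominate it under the matrix quadratic loss is $p^{7/8+o(1)}$.
The lower bound comes from a fractional moment of the likelihood ratio of a critically spiked model, and an orthogonally invariant estimator matches its exponent.
We also show that, for $n \geq p+2$, Stein's singular value shrinkage estimator dominates the Efron--Morris estimator under this loss if and only if $p \leq 2$, and the maximum likelihood estimator if and only if $(n-p-1)^2 \geq 2(p-1)(p-2)$.
This answers two questions of Matsuda in the negative.
\end{abstract}

\section{Introduction}
Let $X=M+Z$ be observed, where $M \in \mathbb{R}^{n \times p}$ is unknown, the entries of $Z$ are independent standard normal variables, and $m=n-p-1>0$.
The matrix quadratic risk \cite{abu,MS} of an estimator $\hat{M}$ is
\begin{align*}
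	R(M,\hat{M}) = \E_M (\hat{M}-M)^{\top} (\hat{M}-M),
\end{align*}
and its trace is the Frobenius risk.
We say that $\hat{M}_1$ dominates $\hat{M}_2$ if $R(M,\hat{M}_1) \preceq R(M,\hat{M}_2)$ in the L\"{o}wner order for all $M$, so that no linear combination of the columns is estimated worse.
Matsuda and Strawderman \cite{MS} showed that the Efron--Morris estimator $\EM=X(I_p-m(X^{\top}X)^{-1})$ of \cite{EfronMorris} satisfies
\begin{align}
	R(M,\EM) = n I_p - m^2 \E_M (X^{\top}X)^{-1}, \qquad R(O,\EM)=(p+1) I_p. \label{EMrisk}
\end{align}
In particular, it dominates the maximum likelihood estimator $X$.

Improvements on $\EM$ in Frobenius risk are classical \cite{Stein,Tsukuma}, and asymptotically optimal singular value shrinkage for that risk is known \cite{GD}.
Less is known in the L\"{o}wner order.
An asymptotic improvement on a Bayes counterpart of $\EM$ was obtained in \cite{MKS}.
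Matsuda \cite{Matsuda} derived a risk formula for orthogonally invariant pseudo-Bayes estimators, and deduced that an estimator going back to Stein \cite{Stein} dominates $X$ when $n \geq 3p-1$.
On numerical evidence, he suggested that $n \geq p+2$ is enough and that Stein's estimator also dominates $\EM$.

In this study, we ask how far any estimator can improve on $\EM$ in this order.
We measure the improvement at the shrinkage target $M=O$ and define
\begin{align*}
	\rho(n,p) = \inf \{ \E_O \| \hat{M} \|_{\F}^2 : \hat{M} \text{ dominates } \EM \}.
\end{align*}
Thus $\rho(n,p) \leq p(p+1)$ by \eqref{EMrisk}.
Our main result is that
\begin{align}
	\rho(n,p) = p^{7/8+o(1)} \qquad \text{as } p \to \infty, \quad p/n \to \gamma \in (0,1). \label{main}
\end{align}
In other words, the average risk per column at the origin can be reduced from $p+1$ to $p^{-1/8+o(1)}$, and no further.

The exponent reflects a critical phenomenon.
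If $M$ has rank one and squared singular value $s$, the risk of $\EM$ along its right singular vector is approximately
\begin{align}
	r(s) = \frac{n(p+s)}{n+s} = s - \frac{s^2-np}{n+s}, \label{rs}
\end{align}
whereas the zero estimator has risk $s$.
The two cross at $s=\sqrt{np}$, which is exactly the threshold at which a singular value of $X$ separates from the noise \cite{BBP,BGN}.
Hence an estimator that dominates $\EM$ has to react to signals that are only barely detectable.

Our proofs use several ideas from other problems.
The change of measure in the lower bound is in the spirit of the constrained risk inequality of \cite{BL}.
The likelihood ratio that we use was studied below the threshold in \cite{OMH}.
We control its moments by integration by parts with two posterior samples, as in the theory of spin glasses \cite{Talagrand}; see \cite{DH} for recent results at the critical temperature.
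The upper bound uses a log-determinant near the spectral edge, for which central limit theorems are given in \cite{JKOP,CL}.
We need its moderate deviations, and derive them by the loop equation method of \cite{Johansson}.

Section~\ref{sec:edge} prepares estimates near the spectral edge.
Section~\ref{sec:lower} proves the lower bound in \eqref{main}, and Section~\ref{sec:upper} proves the upper bound.
Section~\ref{sec:example} treats Stein's estimator for finite $n$ and $p$, and shows that both suggestions of \cite{Matsuda} fail for every $p \geq 3$.

\section{Estimates near the spectral edge}\label{sec:edge}
In Sections~\ref{sec:edge}--\ref{sec:upper}, we assume that $p/n \to \gamma \in (0,1)$ and that $p$ is large.
We fix $0<\varepsilon<1/100$ and put $\ell=p^{\varepsilon}$.
Positive constants $c$ and $C$ do not depend on $p$ or $M$.
A quantity is \emph{negligible} if it decays faster than every power of $p$, and an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.
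All such statements are uniform over the stated range of $M$.
The operator norm is written $\|\cdot\|$.

Let $X^{\top}X=V \diag(\lambda_1,\dots,\lambda_p) V^{\top}$ with $\lambda_1 \geq \dots \geq \lambda_p$ and orthogonal $V=(v_1,\dots,v_p)$.
Put
\begin{align*}
	\lambda_{\pm}=(\sqrt{n} \pm \sqrt{p})^2, \qquad s_*=\sqrt{np}, \qquad \tau_*=\sqrt{p/n}, \qquad b_*=\frac{\tau_*}{1+\tau_*}<\frac12 .
\end{align*}
Let $\nu$ be the Marchenko--Pastur measure of total mass $p$, with density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ on $[\lambda_-,\lambda_+]$.
For $z=\lambda_++d$ with $d>0$, let $\Delta=\sqrt{d(d+4s_*)}$ and
\begin{align*}
	G(z) &= \sum_k \frac{1}{z-\lambda_k}, \qquad g(z) = \int \frac{\nu({\rm d}x)}{z-x} = \frac{z-n+p-\Delta}{2z}, \\
	\omega(z) &= z(1-g) \left( 1-g-\frac{n-p}{z} \right) = s_*+\frac{d+\Delta}{2}.
\end{align*}
Then $zg^2+(n-p-z)g+p=0$ and, for $0<d \leq p$,
\begin{align}
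	\omega-s_* \asymp \sqrt{pd}, \qquad b_*-g \asymp \sqrt{d/p}, \qquad -g' \asymp 1/\sqrt{pd}. \label{orders}
\end{align}

\begin{definition}
The matrix $X$ is \emph{regular} if
\begin{align*}
	\lambda_1 \leq \lambda_++\ell p^{1/3}, \qquad \sup_{x \in \mathbb{R}} \big| \#\{k: \lambda_k>x\} - \nu(x,\infty) \big| \leq \ell .
\end{align*}
An $(n-1) \times (p-1)$ matrix is regular if its squared singular values satisfy the same conditions, with $\ell+2$ on the right side of the second.
\end{definition}

By the rigidity theorem of Pillai and Yin \cite[Theorems 3.1 and 3.3]{PY}, $Z$ is regular w.o.p.\ for every fixed $\varepsilon>0$.
By interlacing, a regular $n \times p$ matrix stays regular when its first row and column are deleted.
For a regular matrix and a nonnegative increasing function $f$ on $[0,\lambda_++\ell p^{1/3}]$, integration over the level sets of $f$ gives
\begin{align}
	\Big| \sum_k f(\lambda_k) - \int f \, {\rm d}\nu \Big| \leq (\ell+2) \max f. \label{linear}
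\end{align}
In particular, for $2 \ell p^{1/3} \leq d \leq p$,
\begin{align}
	G = g + O(\ell/d) = g+o(\sqrt{d/p}), \qquad G' = g'+O(\ell/d^2) = (1+o(1)) g'. \label{Gg}
\end{align}

Suppose now that $M=\diag(\sigma,M')$ is block diagonal with a scalar $\sigma \geq 0$, and put $s=\sigma^2$.
Write
\begin{align*}
	X = \begin{pmatrix} X_{11} & y^{\top} \\ x & Y \end{pmatrix}, \qquad H = \begin{pmatrix} \sqrt{z} I_n & -X \\ -X^{\top} & \sqrt{z} I_p \end{pmatrix}.
\end{align*}
Here $x$ and $y$ are standard normal, and $x,y,Y$ are independent.
When $z>\|Y\|^2$, let $K$ be the $2 \times 2$ Schur complement of $H$ on the indices $1$ and $n+1$:
\begin{align*}
	K_{11} &= \sqrt{z} \, \{1-y^{\top}(z-Y^{\top}Y)^{-1}y\}, \qquad K_{22} = \sqrt{z} \, \{1-x^{\top}(z-YY^{\top})^{-1}x\}, \\
	K_{12} &= -X_{11}-x^{\top}Y(z-Y^{\top}Y)^{-1}y.
\end{align*}
Then $\det(z-X^{\top}X)=\det K \cdot \det (z-Y^{\top}Y)$.
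Also, $\lambda_1<z$ if and only if $K \succ O$, and $\lambda_1>z$ if $\det K<0$.
When $\lambda_1<z$, the matrix $K^{-1}$ is a submatrix of $H^{-1}$ and $K_{11} \leq \sqrt{z}$, so that
\begin{align}
	\{X(z-X^{\top}X)^{-1}\}_{11} = \frac{-K_{12}}{\det K}, \qquad \{(z-X^{\top}X)^{-1}\}_{11} = \frac{K_{11}}{\sqrt{z} \det K} \leq \frac{1}{\det K}. \label{entries}
\end{align}

\begin{lemma}\label{lem:schur}
Let $s \leq 2s_*$ and $2\ell p^{1/3} \leq d \leq p$, and let $M'$ be arbitrary.
Then, w.o.p., either $Y$ is not regular or
\begin{align*}
	K_{11}>0, \qquad K_{12}=-\sigma+o(\sqrt{d}), \qquad \det K = \omega(z)-s+o(\sqrt{pd}).
\end{align*}
\end{lemma}
\begin{proof}
Condition on a regular $Y$.
By \eqref{orders} and \eqref{Gg}, the matrices $(z-Y^{\top}Y)^{-1}$, $(z-YY^{\top})^{-1}$ and $z^{-1/2}Y(z-Y^{\top}Y)^{-1}$ have Frobenius norm $O((pd)^{-1/4})$.
A Gaussian quadratic or bilinear form differs from its mean by at most $\ell^{1/2}$ times the Frobenius norm of its matrix w.o.p., and $\ell^{1/2}(pd)^{-1/4} \leq \ell^{-1/4}\sqrt{d/p}$.
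Therefore, by \eqref{Gg},
\begin{align*}
	K = \begin{pmatrix} \sqrt{z}(1-g) & -\sigma \\ -\sigma & \sqrt{z}(1-g-(n-p)/z) \end{pmatrix} + o(\sqrt{d})
\end{align*}
w.o.p. The entries are $O(\sqrt{p})$ and $g<1/2$, so the assertions follow.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\mathcal{C} \subset \mathbb{R}^{n \times p}$ be convex and invariant under left and right orthogonal transformations.
If $0 \leq \sigma \leq \|M\|$, then $\PP_M(X \in \mathcal{C}) \leq \PP_{\diag(\sigma,O)}(X \in \mathcal{C})$.
\end{lemma}
\begin{proof}
The function $M \mapsto \PP_M(X \in \mathcal{C})$ depends only on the singular values of $M$.
It is log-concave, since convolution preserves log-concavity \cite{Prekopa}.
We may take $M=\diag(\|M\|,M')$.
Then $\diag(\sigma,O)$ is a convex combination of the four matrices $\diag(\pm\|M\|,\pm M')$, at which the function takes a common value.
\end{proof}

\begin{lemma}\label{lem:spike}
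{\rm (i)} If $M$ has rank one and $\|M\|^2 \leq s_*+p^{2/3}$, then $X$ is regular w.o.p.

{\rm (ii)} If $\|M\|^2 \geq s_*+p^{0.9}$, then $\lambda_1>\lambda_++p^{3/4}$ w.o.p.
\end{lemma}
\begin{proof}
For (i), take $M=\diag(\sigma,O)$, and use rigidity and Lemma~\ref{lem:schur} with $\varepsilon/2$ in place of $\varepsilon$.
The counting functions of $X$ and $Z$ differ by at most one.
At $d=\ell p^{1/3}$ we have $K_{11}>0$ and $\det K \geq c \ell^{1/2}p^{2/3}-p^{2/3}>0$, so $\lambda_1<\lambda_++d$.

For (ii), Lemma~\ref{lem:convex} reduces the claim to $M=\diag(\sigma,O)$ with $s=s_*+p^{0.9}$.
At $d=p^{3/4}$ we then have $\det K \leq Cp^{7/8}-p^{0.9}<0$ w.o.p.
\end{proof}

Next, we introduce a statistic for detecting signals near the threshold.
Let
\begin{align*}
	d_0=\ell^2p^{1/3}, \qquad z_0=\lambda_++d_0, \qquad w=\frac14 \log \frac{p}{d_0} = \left( \frac16-\frac{\varepsilon}{2} \right) \log p,
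\end{align*}
and
\begin{align*}
	T(X) = \sum_{j=1}^{\infty} \frac{\tr (X^{\top}X)^j}{2jz_0^j}.
\end{align*}
This equals $-\frac12 \log \det (I_p-X^{\top}X/z_0)$ when $\lambda_1<z_0$, and is infinite otherwise.
It is convex in $X$, because each term is a power of a Schatten norm.

\begin{lemma}\label{lem:md}
There is a deterministic sequence $\mu$ such that, for every fixed $a>0$,
\begin{align*}
	\PP_O (T>\mu+aw) = \exp \{ -(a^2/2+o(1)) w \}.
\end{align*}
\end{lemma}
\begin{proof}
When $M=O$, the eigenvalues have density proportional to $\prod_k \lambda_k^{m/2}e^{-\lambda_k/2} \prod_{k<l}(\lambda_k-\lambda_l)$.
Let $\Phi(\lambda)$ be a Lipschitz function that vanishes for $\lambda_1 \geq z_0-1$, and let $z \geq z_0$.
Integration by parts along the vector field with components $\lambda_k/(z-\lambda_k)$ gives
\begin{align*}
	\E_O \big[ \Phi \, \{ zG^2-zG'+(m-z)G+p \} \big] = -2 \E_O \sum_k \frac{\lambda_k}{z-\lambda_k} \frac{\partial \Phi}{\partial \lambda_k}.
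\end{align*}
With $\Gamma=G-g$, the expression in braces equals $-\Delta \Gamma+z\Gamma^2-(zG)'$.
We divide by $2\Delta$, integrate over $z \geq z_0$, and use $T=\frac12 \int_{z_0}^{\infty} (G-p/z) \, {\rm d}z$.
The result is
\begin{align}
	\E_O [ \Phi \, (S-\mathcal{E}) ] = \E_O \sum_k \Psi(\lambda_k) \frac{\partial \Phi}{\partial \lambda_k}, \label{loop}
\end{align}
where $S=T-\mu$ and
\begin{gather*}
	\mu = \frac12 \int_{z_0}^{\infty} \left( g-\frac{p}{z}-\frac{(zg)'}{\Delta} \right) {\rm d}z, \\
	\mathcal{E} = \int_{z_0}^{\infty} \frac{z\Gamma^2-(z\Gamma)'}{2\Delta} \, {\rm d}z, \qquad \Psi(x) = \int_{z_0}^{\infty} \frac{x \, {\rm d}z}{(z-x)\Delta}.
\end{gather*}
Put $\mathcal{V}=\sum_k \Psi(\lambda_k) \, \partial T/\partial \lambda_k=\sum_k \Psi(\lambda_k)/\{2(z_0-\lambda_k)\}$.
On $\{\lambda_1 \leq z_0-1\}$, the quantities $|S|$, $|\mathcal{E}|$, $\Psi(\lambda_k)$ and $\mathcal{V}$ are at most $p^{C_0}$ for a constant $C_0$.

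Suppose that $X$ is regular.
Applying \eqref{linear} to $x/(z-x)$ and $x/(z-x)^2$ gives $|z\Gamma| \leq C\ell p/d$ and $|(z\Gamma)'| \leq C\ell p/d^2$.
Since $\Delta \geq c\sqrt{pd}$, it follows that $|\mathcal{E}| \leq C\ell^2 p^{1/2}d_0^{-3/2}=o(1)$.
The summand of $\mathcal{V}$ is increasing and is at most $Cp^{1/2}d_0^{-3/2}=C\ell^{-3}$ on the range of \eqref{linear}.
Thus, writing $\Delta_0$ for the value of $\Delta$ at $z_0$,
\begin{align*}
	\mathcal{V} &= \int_{z_0}^{\infty} \frac{z_0g(z_0)-zg(z)}{2(z-z_0)\Delta} \, {\rm d}z+o(1) = \frac14 \int_{z_0}^{\infty} \left( \frac{d+d_0+4s_*}{\Delta+\Delta_0}-1 \right) \frac{{\rm d}z}{\Delta}+o(1).
\end{align*}
The last integrand is $\{1+O(\sqrt{d/p})\}/(d+\sqrt{dd_0})$ for $d \leq p$ and $O(p/d^2)$ for $d \geq p$.
Hence $\mathcal{V}=w+O(1)$.

Fix $N,t_0>0$, and let $\bar{S}=\min(S,Nw)$ and $0 \leq t \leq t_0$.
In \eqref{loop}, take $\Phi=\chi(\lambda_1)e^{t\bar{S}}$, where $\chi$ falls linearly from one at $z_0-2$ to zero at $z_0-1$ and is constant elsewhere.
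All terms are polynomially bounded, so irregular $X$ contribute a negligible amount.
Let $\E'$ denote $\E_O$ restricted to regular $X$, and put $\varphi(t)=\E' e^{t\bar{S}}$.
Then
\begin{align}
	\E' [S e^{t\bar{S}}] = tw \, \E' [e^{t\bar{S}} 1(S<Nw)] + O(\varphi(t))+O(p^{-1}). \label{ode}
\end{align}
This implies $\varphi' \leq (tw+C)\varphi+C/p$, and so $\varphi(t) \leq Ce^{t^2w/2}$.
Taking $t=t_0=N$, we find that for every fixed $N$,
\begin{align}
	\PP_O(S \geq Nw, \ X \text{ regular}) \leq Ce^{-N^2w/2}. \label{chernoff}
\end{align}
This proves the upper bound.

For the lower bound, let $\delta>0$ and $t_0=a+2\delta$.
Choose $N$ so large that $p^{C_0}e^{t_0Nw-N^2w/2} \leq p^{-2}$.
By \eqref{chernoff}, the event $S \geq Nw$ then contributes $O(p^{-1})$ to the terms of \eqref{ode}, to $\varphi'$ and to $tw\varphi$.
Thus $|\varphi'-tw\varphi| \leq C\varphi+C/p$.
Since $\varphi(0) \to 1$, we get $\varphi(t) \asymp e^{t^2w/2}$ on $[0,t_0]$.
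At $t=a+\delta$, the contribution of $|\bar{S}-tw| \geq \delta w$ to $\varphi(t)$ is at most
\begin{align*}
	\varphi(t+\delta)e^{-\delta(t+\delta)w}+\varphi(t-\delta)e^{\delta(t-\delta)w} \leq Ce^{-\delta^2w/2}\varphi(t).
\end{align*}
Therefore $\PP_O(S>aw) \geq \frac12 \varphi(t)e^{-t(t+\delta)w} \geq ce^{-(t^2/2+t\delta)w}$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:test}
Let $t_*=\mu+3w/2$.
Then $\PP_O(T>t_*) \leq \ell p^{-3/16}$, and $\PP_M(T>t_*) \geq p^{-1/48}$ whenever $\|M\|^2 \geq s_*-p^{2/3}$.
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:md} with $a=3/2$.
For the second, Lemma~\ref{lem:convex} allows us to take $M=\diag(\sigma,O)$ with $s=s_*-p^{2/3}$.
Then $X$ and $Z$ have the same block $Y$.
By Lemma~\ref{lem:schur} at $z_0$, w.o.p.\ $K \succ O$ for both matrices, with $\det K \asymp \sqrt{pd_0}$ for $X$ and $\det K \asymp p$ for $Z$.
Hence $T(X)=T(Z)+w+O(1)$ w.o.p.
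Applying Lemma~\ref{lem:md} with $a$ arbitrarily close to $1/2$ gives $\PP_M(T>t_*) \geq p^{-1/48+\varepsilon/16+o(1)}$.
\end{proof}

\section{Lower bound}\label{sec:lower}
Consider the prior $\pi_{\tau}$ under which $M=\theta u^{\top}$, where $\theta \sim {\rm N}_n(0,\tau I_n)$ and $u$ is independent of $\theta$ and uniform on the unit sphere of $\mathbb{R}^p$.
With $b=\tau/(1+\tau)$, the density of the marginal law of $X$ with respect to $\PP_O$ is
\begin{align*}
	L_{\tau}(X) = (1-b)^{n/2} \int \exp \left( \frac{b}{2}\|Xu\|^2 \right) {\rm d}u.
\end{align*}
The posterior density of $u$ is proportional to the integrand, and $\E[\theta \mid X,u]=bXu$.
Changing signs and exchanging coordinates in the basis $V$ shows that
\begin{align*}
	A := \E[uu^{\top} \mid X] = V \diag(a_1,\dots,a_p) V^{\top}, \qquad a_1 \geq \dots \geq a_p \geq 0, \quad \sum_k a_k=1.
\end{align*}
The matrix gradient of $\log L_{\tau}$ is $bXA$.
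We write $\Et$ for expectation under the law of $X$ whose density with respect to $\PP_O$ is proportional to $L_{\tau}^{3/2}$.

\begin{lemma}\label{lem:overlap}
If $0<\tau<\tau_*$, then $\Et \tr A^2 \leq 1/(p-n\tau^2)$.
\end{lemma}
\begin{proof}
Given $X$, draw $u$ and $u'$ independently from the posterior.
Under $\Et$, the joint density of $(X,u,u')$ is proportional to
\begin{align*}
	L_{\tau}(X)^{-1/2} \exp \left( -\frac12\|X\|_{\F}^2+\frac{b}{2}\|Xu\|^2+\frac{b}{2}\|Xu'\|^2 \right),
\end{align*}
which has Gaussian tails because $b<1/2$.
Put $W=X^{\top}X$, $q=u^{\top}u'$, $h=\Et q^2=\Et \tr A^2$ and
\begin{gather*}
	\alpha_1=\Et [q \, u^{\top}Wu'], \qquad \alpha_2=\Et [q^2 u^{\top}Wu], \qquad \alpha_3=\Et [q^3 u^{\top}Wu'], \\
	\beta_1=\Et [u^{\top}WA^2u], \qquad \beta_2=\Et [(u^{\top}Au)(u^{\top}WAu)].
\end{gather*}
We have $\alpha_3 \geq 0$, since it is the expected squared norm of $\E[u \otimes u \otimes u \otimes Xu \mid X]$.
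We also have $\beta_1 \geq \beta_2 \geq 0$, by Chebyshev's sum inequality with weights $(v_k^{\top}u)^2$, since $a_k$ and $\lambda_ka_k$ are both nonincreasing in $k$.

Integration by parts in $X$ gives
\begin{align*}
	\Et \left[ W \left( I_p-buu^{\top}-bu'u'^{\top}+\frac{b}{2}A \right) \,\Big|\, u,u' \right] = nI_p.
\end{align*}
Multiply this by $qu^{\top}$ on the left and $u'$ on the right, and separately by $q^2u^{\top}$ and $u$.
Taking expectations, we obtain
\begin{align*}
	(1-b)\alpha_1-b\alpha_2+\frac{b}{2}\beta_1 = nh, \qquad (1-b)\alpha_2-b\alpha_3+\frac{b}{2}\beta_2 = nh.
\end{align*}
Since $b<1-b$, the second identity gives $(1-b)(\alpha_2-\alpha_3) \leq nh$.
Their difference gives $(1-b)(\alpha_1-\alpha_2) \leq b(\alpha_2-\alpha_3)$.
Hence $b(\alpha_1-\alpha_2) \leq n\tau^2h$.

On the other hand, the tangent field $u \mapsto q(u'-qu)$ on the sphere has divergence $1-pq^2$.
Integration by parts in $u$ therefore gives $b(\alpha_1-\alpha_2)=ph-1$.
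Thus $(p-n\tau^2)h \leq 1$.
\end{proof}

We will compare two priors on opposite sides of the threshold.
Let
\begin{align*}
	\eta=\ell^{-1}p^{-1/3}, \qquad \tau_{\pm}=\tau_*(1 \pm \eta).
\end{align*}

\begin{lemma}\label{lem:moment}
We have $\E_O L_{\tau_-}^{3/2} \leq \ell p^{1/16}$.
\end{lemma}
\begin{proof}
Let $\tau \leq \tau_-$.
The inner product $q$ of two independent uniform unit vectors has density at most $C\sqrt{p}\,(1-q^2)^{(p-3)/2}$.
Since $1-\tau^2q^2 \geq (1-q^2)^{\tau^2}$ and $n\tau^2 \leq p-3$,
\begin{align*}
	\E_O L_{\tau}^2 = \E (1-\tau^2q^2)^{-n/2} \leq C\sqrt{p}.
\end{align*}
Also $\E_O L_{\tau}^{3/2} \geq 1$.
By H\"{o}lder's inequality, $\Et[\lambda_1 1(X \text{ not regular})]$ is therefore negligible, uniformly in $\tau$.

The function $L_{\tau}$ is the average of $\exp(\sqrt{\tau}\tr M^{\top}X-\tau\|M\|_{\F}^2/2)$ over $\pi_1$.
Hence $2\tau \, \partial_{\tau}L_{\tau}=\sum_{a,i}(X_{ai}\partial_{ai}-\partial_{ai}^2)L_{\tau}$, where $\partial_{ai}=\partial/\partial X_{ai}$.
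Gaussian integration by parts and Lemma~\ref{lem:overlap} now give
\begin{align*}
	\frac{{\rm d}}{{\rm d}\tau} \log \E_O L_{\tau}^{3/2} = \frac{3b^2}{8\tau} \, \Et \tr (X^{\top}XA^2) \leq (1+o(1)) \, \frac38 \, \frac{b^2\lambda_+}{\tau} \, \frac{1}{p-n\tau^2}.
\end{align*}
Since $b^2/\tau$ increases on $(0,1)$, we have $b^2\lambda_+/\tau \leq b_*^2\lambda_+/\tau_*=p/\tau_*$.
Integrating from $0$ to $\tau_-$,
\begin{align*}
	\log \E_O L_{\tau_-}^{3/2} \leq \left( \frac38+o(1) \right) \int_0^{1-\eta} \frac{{\rm d}x}{1-x^2} = \left( \frac{1}{16}+\frac{3\varepsilon}{16}+o(1) \right) \log p,
\end{align*}
which proves the claim.
\end{proof}

\begin{lemma}\label{lem:posterior}
If $X$ is regular, then $L_{\tau_+}(X) \leq CL_{\tau_-}(X)$, and the posterior under $\pi_{\tau_+}$ satisfies
\begin{align*}
	\Big( \sum_k a_k^{3/2} \Big)^{2/3} \leq \ell p^{-1/3}.
\end{align*}
\end{lemma}
\begin{proof}
Take $d=2\ell p^{1/3}$ and $z=\lambda_++d$.
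Let $\zeta_k \sim {\rm N}(0,1/(z-\lambda_k))$ be independent, and let $f$ be the density of $\|\zeta\|^2$.
Polar coordinates give
\begin{align}
	L_{\tau} \propto (1-b)^{n/2} \, b^{1-p/2} \, e^{zb/2} f(b) \label{polar}
\end{align}
as a function of $b$, and $ba_k=\E[\zeta_k^2 \mid \|\zeta\|^2=b]$.
The size-biased version of $\chi^2_1$ is $\chi_3^2$, which is the sum of independent $\chi_1^2$ and $\chi_2^2$ variables.
Thus, for every $x>0$,
\begin{align}
	\E[\zeta_k^2 \mid \|\zeta\|^2=x] = \frac12 \int_0^x \frac{f(x-t)}{f(x)} e^{-(z-\lambda_k)t/2} \, {\rm d}t. \label{bias}
\end{align}
A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal \cite{Yamazato}.
Summing \eqref{bias} over $k$ at a mode $x$ gives $x \leq G(z)$.
Hence $f$ is nonincreasing on $[G(z),\infty)$.

For $\tau_- \leq \tau \leq \tau_+$ we have $|b-b_*| \leq \eta$.
By \eqref{orders} and \eqref{Gg}, it follows that
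\begin{align}
	b-G(z) \asymp \ell^{1/2}p^{-1/3}. \label{gap}
\end{align}
So $f(b)$ is nonincreasing in this range.
The rest of \eqref{polar} has logarithmic derivative
\begin{align*}
	\frac12 \left( z-\frac{n}{1-b}-\frac{p}{b} \right)+\frac1b \leq \frac{d}{2}+\frac1b \leq d,
\end{align*}
because $n/(1-b)+p/b \geq \lambda_+$.
Since $d\eta=2$, the first assertion follows.

By \eqref{bias}, \eqref{gap} and $z-\lambda_k \geq \ell p^{1/3}$, we can write
\begin{align*}
	ba_k = \frac{1-e^{-\ell}}{z-\lambda_k}+\delta_k, \qquad \delta_k \geq 0.
\end{align*}
Summing over $k$ and using \eqref{gap} gives $\sum_k \delta_k \leq C\ell^{1/2}p^{-1/3}$.
Also, \eqref{linear} gives $\sum_k (z-\lambda_k)^{-3/2} \leq Cp^{-1/2}\log p$.
Minkowski's inequality now yields the second assertion.
\end{proof}

The lower bound needs dominance only at matrices of rank one.
It makes no assumption of invariance or smoothness.

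\begin{theorem}\label{th:lower}
Let $p/n \to \gamma \in (0,1)$ and $0<\varepsilon<1/100$.
For all large $p$, every estimator such that $R(M,\hat{M}) \preceq R(M,\EM)$ for all $M$ of rank one satisfies
\begin{align*}
	\E_O \|\hat{M}\|_{\F}^2 \geq c \, p^{7/8-8\varepsilon},
\end{align*}
where $c>0$ depends only on $\gamma$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Use the prior $\pi_{\tau}$ with $\tau=\tau_+$.
Given $u$, the matrix $X^{\top}X$ is Wishart with $n$ degrees of freedom and scale $I_p+\tau uu^{\top}$, so its inverse has mean $(I_p+\tau uu^{\top})^{-1}/m$.
The assumption and \eqref{EMrisk} therefore give $\E\|\hat{M}u-\theta\|^2 \leq n-m/(1+\tau)$.
Since $\E\|\theta\|^2=n\tau$,
\begin{align}
	\E [ 2\theta^{\top}\hat{M}u-\|\hat{M}u\|^2 ] \geq \frac{n\tau^2-p-1}{1+\tau} \geq c \, \ell^{-1}p^{2/3}. \label{need}
\end{align}
Put $y_k=\|\hat{M}v_k\|$.
The conditional expectation of the integrand given $X$ is
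\begin{align*}
	\sum_k a_k \{ 2b(Xv_k)^{\top}\hat{M}v_k-y_k^2 \} \leq \sum_k a_k \min (\lambda_1, 2\sqrt{\lambda_1}y_k).
\end{align*}
This is at most $\lambda_1$.
Since $\|\theta\|^2 \leq s_*+p^{2/3}$ w.o.p., Lemma~\ref{lem:spike}(i) shows that its expectation over irregular $X$ is negligible.
For regular $X$, H\"{o}lder's inequality and Lemma~\ref{lem:posterior} bound it by
\begin{align*}
	2\lambda_1^{2/3} \sum_k a_ky_k^{2/3} \leq C\ell p^{1/3} \|\hat{M}\|_{\F}^{2/3}.
\end{align*}
We insert this in \eqref{need} and replace $L_{\tau_+}$ by $CL_{\tau_-}$ on regular $X$.
Another use of H\"{o}lder's inequality gives
\begin{align*}
	c \, \ell^{-2}p^{1/3} \leq \E_O \big[ L_{\tau_-}\|\hat{M}\|_{\F}^{2/3} \big] \leq \big( \E_OL_{\tau_-}^{3/2} \big)^{2/3} \big( \E_O\|\hat{M}\|_{\F}^2 \big)^{1/3}.
\end{align*}
Cubing and applying Lemma~\ref{lem:moment}, we obtain $\E_O\|\hat{M}\|_{\F}^2 \geq c \, \ell^{-8}p^{1-1/8}$.
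\end{proof}

\section{Upper bound}\label{sec:upper}
We start from the singular value shrinkage estimators
\begin{align}
	\hat{M} = X-XV \diag \left( \frac{c_1}{\lambda_1},\dots,\frac{c_p}{\lambda_p} \right) V^{\top}, \qquad c_1 \geq \dots \geq c_p \geq 0. \label{shr}
\end{align}
Theorem 4.2 of \cite{Matsuda}, after rearrangement, states that their risk is $nI_p+\E_M[VDV^{\top}]$, where $D$ is diagonal with
\begin{align}
	D_{kk} = \frac{(c_k-m)^2-m^2}{\lambda_k}-2\sum_{l \neq k} \frac{c_k-c_l}{\lambda_k-\lambda_l}. \label{D}
\end{align}
Let $\MB$ be the estimator \eqref{shr} with $c_k=m+(p-k)/p$.
It improves on $\EM$ by a small margin, which will absorb all negligible errors.

\begin{lemma}\label{lem:margin}
For every $M$,
\begin{align*}
	R(M,\MB) \preceq R(M,\EM)-\frac{1}{2(\|M\|_{\F}^2+np)} I_p.
\end{align*}
\end{lemma}
\begin{proof}
Put $j=p-k$.
In \eqref{D}, we have $|\lambda_k-\lambda_l| \leq \lambda_k$ for $l>k$ and $|\lambda_k-\lambda_l| \leq \lambda_1$ for $l<k$.
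Thus
\begin{align*}
	D_{kk}+\frac{m^2}{\lambda_k} \leq \frac{j^2}{p^2\lambda_k}-\frac{j(j+1)}{p\lambda_k}-\frac{k(k-1)}{p\lambda_1} \leq -\frac{p-1}{p\lambda_1} \leq -\frac{1}{2\|X\|_{\F}^2}.
\end{align*}
The claim follows from \eqref{EMrisk} and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $M=\diag(\sigma,M')$ with $s=\sigma^2 \leq 2s_*$ and $M'$ arbitrary.
Then, with $r(s)$ as in \eqref{rs}, the loss in the first column satisfies $\|(\MB-M)e_1\|^2 \geq r(s)-p^{0.6}$ w.o.p.
\end{lemma}
\begin{proof}
Let $\xi=Ze_1$, and let $P$ be the projection onto the orthogonal complement of the last $p-1$ columns of $X$.
It has rank $m+2$ and is independent of $\xi$.
Since $X(X^{\top}X)^{-1}e_1=PXe_1/\|PXe_1\|^2$, concentration of Gaussian linear and quadratic forms gives, w.o.p.,
\begin{align*}
	\|(\EM-M)e_1\|^2 = \|\xi\|^2-\frac{2m \, \xi^{\top}PXe_1-m^2}{\|PXe_1\|^2} = n-\frac{m^2}{m+sP_{11}}+O(p^{0.55}).
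\end{align*}
In the notation of Section~\ref{sec:edge}, $1/P_{11}=1+y^{\top}(Y^{\top}Y)^{-1}y$.
For $e=y/\|y\|$, the reciprocal of $e^{\top}(Y^{\top}Y)^{-1}e$ is the squared distance from $Ye$ to the subspace $Y(e^{\perp})$.
Given $e$ and this subspace, it is noncentral chi-square with $m+2$ degrees of freedom, so it exceeds $m-p^{0.55}$ w.o.p.
Hence $P_{11} \geq m/n-O(p^{-0.45})$, and the loss of $\EM$ is at least $r(s)-O(p^{0.55})$.

The same distance argument for each column of $X$ gives $\tr (X^{\top}X)^{-1} \leq C$ w.o.p.
Thus $\|\MB-\EM\| \leq \lambda_p^{-1/2} \leq C$, which changes the lower bound by $O(\sqrt{p})$.
\end{proof}

Now we define the estimator.
Put
\begin{align*}
	d_1=\ell^4p^{3/8}, \qquad z_1=\lambda_++d_1, \qquad z_2=\lambda_++p^{3/4}, \qquad \kappa=\frac{s_*}{4z_1} \asymp 1,
\end{align*}
and, with $t_*$ from Lemma~\ref{lem:test}, let
\begin{align}
	\hat{M}_* = \begin{cases}
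		O & \text{on } \Omega_1=\{X \text{ regular}, \ T \leq t_*\}, \\
		\kappa d_1 X(z_1-X^{\top}X)^{-1} & \text{on } \Omega_2=\{X \text{ regular}, \ T>t_*\}, \\
		b_*X & \text{on } \Omega_3=\{X \text{ not regular}, \ \lambda_1 \leq z_2\}, \\
		\MB & \text{on } \Omega_4=\{\lambda_1>z_2\}.
	\end{cases} \label{star}
\end{align}
This estimator is orthogonally invariant.
For a signal just above the threshold, it loses to $\EM$ on $\Omega_1$.
It recovers that loss when $T>t_*$, an event much more likely under such a signal than at the origin.

\begin{theorem}\label{th:upper}
Let $p/n \to \gamma \in (0,1)$ and $0<\varepsilon<1/100$.
For all large $p$, the estimator \eqref{star} satisfies $R(M,\hat{M}_*) \prec R(M,\EM)$ for every $M \in \mathbb{R}^{n \times p}$, and
\begin{align*}
	\E_O\|\hat{M}_*\|_{\F}^2 \leq Cp^{7/8+7\varepsilon}.
\end{align*}
\end{theorem}
\begin{proof}
On $\Omega_2$, \eqref{orders} and \eqref{Gg} give $\|\hat{M}_*\|_{\F}^2 \leq Cd_1^2p \, |G'(z_1)| \leq C\ell^6p^{17/16}$.
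By Lemma~\ref{lem:test}, $\PP_O(\Omega_2) \leq \ell p^{-3/16}$.
At the origin, $\Omega_3 \cup \Omega_4$ has negligible probability, and $\|X\|_{\F}$ and $\|\MB\|_{\F}$ have polynomially bounded fourth moments.
This proves the bound at the origin.

For dominance, invariance allows us to take $M$ rectangular diagonal with nonnegative entries in any order.
Changing the signs of the $j$-th row and the $j$-th column leaves $M$ fixed, so all the risk matrices are diagonal.
It suffices to compare their $(1,1)$ entries.
Let $\sigma=M_{11}$, $s=\sigma^2$ and
\begin{align*}
	Q_*=\|(\hat{M}_*-M)e_1\|^2, \qquad Q_{\rm B}=\|(\MB-M)e_1\|^2.
\end{align*}
By Lemma~\ref{lem:margin}, it is enough to show that
\begin{align}
	\E_M(Q_*-Q_{\rm B})<\frac{1}{2(\|M\|_{\F}^2+np)}. \label{goal}
\end{align}
Outside $\Omega_4$ we have $\|\hat{M}_*\| \leq C\sqrt{p}$, and so
\begin{align}
	Q_*-Q_{\rm B} \leq (2\|M\|^2+Cp) \, 1(\lambda_1 \leq z_2). \label{crude}
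\end{align}
If $\|M\|>p$, looking at the largest diagonal entry gives $\PP_M(\lambda_1 \leq z_2) \leq e^{-\|M\|^2/8}$, and \eqref{goal} follows.
If $\|M\| \leq p$, the right side of \eqref{goal} is at least $cp^{-3}$, so by \eqref{crude} we may discard events of negligible probability.
In particular, Lemma~\ref{lem:spike}(ii) settles the case $s_*+p^{0.9} \leq \|M\|^2 \leq p^2$.

From now on, assume that $\|M\|^2 \leq s_*+p^{0.9}$.
The pointwise bounds below hold w.o.p.
By Lemma~\ref{lem:loss}, $Q_{\rm B} \geq r(s)-p^{0.6}$.
By \eqref{rs}, $s-r(s)$ equals $s-s_*$ times a positive factor of order one.

\emph{On $\Omega_1$.}
For regular $X$, we have $\det K>0$ at $d=2\ell p^{1/3}$.
Lemma~\ref{lem:schur} then forces
\begin{align}
	s \leq s_*+C\ell^{1/2}p^{2/3} \qquad \text{on } \Omega_1 \cup \Omega_2. \label{sbound}
\end{align}
Since $Q_*=s$ on $\Omega_1$, we get $Q_*-Q_{\rm B} \leq C\ell^{1/2}p^{2/3}$ there.
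If $s \leq s_*-p^{2/3}$, the difference is negative.

\emph{On $\Omega_2$.}
We have $\lambda_k/(z_1-\lambda_k) \leq 2z_1/d_1$ for all $k$.
So \eqref{entries} at $z_1$ gives $\|\hat{M}_*e_1\|^2 \leq 2\kappa^2d_1z_1/\det K$, with $\det K>0$.
Using \eqref{entries} again and Lemma~\ref{lem:schur},
\begin{align*}
	Q_* = s-2\sigma(\hat{M}_*)_{11}+\|\hat{M}_*e_1\|^2 \leq s-\frac{2\kappa d_1}{\det K} \left( s-\frac{s_*}{4}+o(p) \right).
\end{align*}
There are three cases.
\begin{itemize}
\item If $s \leq s_*/2$, then $\det K \geq cp$, so $Q_* \leq s+Cd_1 \leq r(s)-cp$.
\item If $s_*/2<s \leq s_*-\sqrt{pd_1}$, then $Q_* \leq s \leq r(s)-c\sqrt{pd_1}$.
\item If $s>s_*-\sqrt{pd_1}$, then $\det K \leq C\sqrt{pd_1}$, so $Q_* \leq s-c\sqrt{pd_1}$. Here \eqref{sbound} gives $s \leq r(s)+o(\sqrt{pd_1})$.
\end{itemize}
In each case, $Q_*-Q_{\rm B} \leq -c\sqrt{pd_1}=-c\ell^2p^{11/16}$.

\emph{On $\Omega_3$.}
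We have $Q_* \leq b_*^2n+(1-b_*)^2s+p^{0.6}$.
The function $r(s)-b_*^2n-(1-b_*)^2s$ is concave and has bounded slope.
It equals $p\{1-(1+\tau_*)^{-2}\}$ at $s=0$ and $b_*s_*$ at $s=s_*$.
Hence $Q_*-Q_{\rm B} \leq -cp$.

Since $Q_*=Q_{\rm B}$ on $\Omega_4$, we have shown that, up to a negligible term,
\begin{align}
	\E_M(Q_*-Q_{\rm B}) \leq C\ell^{1/2}p^{2/3} \, \PP_M(\Omega_1) \, 1(s>s_*-p^{2/3})-c\ell^2p^{11/16} \, \PP_M(\Omega_2 \cup \Omega_3). \label{balance}
\end{align}
This gives \eqref{goal} if $s \leq s_*-p^{2/3}$ or $\PP_M(\Omega_1) \leq p^{-4}$.
Suppose that neither holds.
The function $\|X\|$ is $1$-Lipschitz, and its values on $\Omega_1$ and $\Omega_4$ differ by at least $cp^{1/4}$.
Gaussian concentration gives $\PP_M(\Omega_1)\PP_M(\Omega_4) \leq e^{-c\sqrt{p}}$, so $\PP_M(\Omega_4)$ is negligible.
By Lemma~\ref{lem:test},
\begin{align*}
	\PP_M(\Omega_2 \cup \Omega_3) \geq \PP_M(T>t_*)-\PP_M(\Omega_4) \geq \tfrac12 p^{-1/48}.
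\end{align*}
Since $11/16-1/48=2/3$, the right side of \eqref{balance} is negative for large $p$.
This proves \eqref{goal}.
\end{proof}

Since $\varepsilon$ is arbitrary, Theorems~\ref{th:lower} and \ref{th:upper} determine the exponent.

\begin{corollary}
If $p \to \infty$ and $p/n \to \gamma \in (0,1)$, then $\log \rho(n,p)/\log p \to 7/8$.
\end{corollary}

The polynomial lower bound is caused by the L\"{o}wner order.
To see this, consider the estimator that equals $O$ when $\|X\|_{\F}^2 \leq np+p^2/4$ and $\MB$ otherwise.
By chi-square tail bounds, its Frobenius risk at the origin is at most $e^{-cp^2}$, and it takes the first branch with probability at most $e^{-c\|M\|_{\F}^2}$ when $\|M\|_{\F}^2>p^2/2$.
When $\|M\|_{\F}^2 \leq p^2/2$, Lemma~\ref{lem:loss} applies to at least $3p/4$ singular directions, and $r(s) \geq p$.
So the Frobenius loss of $\MB$ exceeds $\|M\|_{\F}^2$ w.o.p.
By Lemma~\ref{lem:margin}, this estimator has smaller Frobenius risk than $\EM$ at every $M$ for large $p$.

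The estimator \eqref{star} is designed to attain the exponent, and its dominance is proved only for large $p$.
We have not determined the factor $p^{o(1)}$ in \eqref{main}, nor treated the limits $\gamma=0$ and $\gamma=1$.

\section{Example}\label{sec:example}
Finally, we determine how far the estimators \eqref{shr} can go.
In this section, $n$ and $p$ are arbitrary with $n \geq p+2$.
Put
\begin{align*}
	q_k=(c_k-m)^2-m^2-2\sum_{l>k}(c_k-c_l).
\end{align*}

\begin{proposition}\label{prop:exact}
The estimator \eqref{shr} dominates $X$ if and only if $\max_k q_k \leq 0$.
It dominates $\EM$ if and only if $\max_k q_k \leq -m^2$, and in that case its Frobenius risk at the origin is at least $p^3/(4n)$.
\end{proposition}
\begin{proof}
Let $a=0$ for the comparison with $X$ and $a=m^2$ for the comparison with $\EM$.
The risk difference is $\E_MJ(X)$, where $J(X)=VDV^{\top}+a(X^{\top}X)^{-1}$.
All terms of the sum in \eqref{D} are nonnegative, and $\lambda_k/(\lambda_k-\lambda_l) \geq 1$ for $l>k$.
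Thus $\lambda_kD_{kk} \leq q_k$, which proves sufficiency.

For necessity, note that $J$ is homogeneous of degree $-2$ and is continuous at matrices with distinct positive singular values.
It is locally integrable, because Lebesgue measure induces the weight $\prod_k\lambda_k^{m/2}\prod_{k<l}(\lambda_k-\lambda_l)$ on the eigenvalues.
Therefore, for $M$ with distinct positive singular values,
\begin{align*}
	t^2 \, \E_{tM}J(X) = \E J(M+Z/t) \to J(M) \qquad (t \to \infty).
\end{align*}
So dominance implies $\lambda_kD_{kk} \leq -a$ for all $\lambda_1>\dots>\lambda_p>0$.
When every ratio $\lambda_l/\lambda_{l+1}$ tends to infinity, $\lambda_kD_{kk}$ tends to $q_k$.

For the last assertion, put $\delta_k=c_k-m$.
The inequality $q_1 \leq -m^2$ gives $2\sum_k\delta_k \leq 2p\delta_1-\delta_1^2 \leq p^2$.
Hence $\E_O\tr X^{\top}\hat{M}=p(p+1)-\sum_k\delta_k \geq p^2/2$.
Since $\E_O\|X\|_{\F}^2=np$, the Cauchy--Schwarz inequality completes the proof.
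\end{proof}

Thus, when $p/n \to \gamma \in (0,1)$, the members of \eqref{shr} that dominate $\EM$ still have risk of order $p^2$ at the origin.
Stein's estimator, in the terminology of \cite{Matsuda}, is \eqref{shr} with $c_k=n+p-2k-1$.

\begin{corollary}
Let $n \geq p+2$.
Stein's estimator dominates $\EM$ if and only if $p \leq 2$.
It dominates $X$ if and only if
\begin{align*}
	n \geq p+1+\sqrt{2(p-1)(p-2)}.
\end{align*}
\end{corollary}
\begin{proof}
With $j=p-k$, we have $c_k-m=2j$ and $q_k=2j(j-1)-m^2$.
The maximum over $k$ is $2(p-1)(p-2)-m^2$, and Proposition~\ref{prop:exact} applies.
\end{proof}

Hence the condition $n \geq 3p-1$ of \cite{Matsuda} can be lowered to about $(1+\sqrt{2})p$, and no further.
The exact condition is $n \geq 6$ for $p=3$ and $n \geq 23$ for $p=10$.
The experiment in the appendix of \cite{Matsuda} used equal singular values, whereas the violations found above occur at large and widely separated ones.

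\end{document}
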